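\documentclass[11pt,letterpaper]{article}

\usepackage[scale=0.8,centering]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm}
\usepackage{enumitem}
\setlist[enumerate]{leftmargin=0pt,itemindent=20pt}

\newcommand{\Natural}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\snorm}[1]{\left\|{#1}\right\|_{\circ}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\Uh}{\widehat{\bm{U}}}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\expect}{\mathsf{E}}
\DeclareMathOperator{\prob}{Prob}
\DeclareMathOperator{\shr}{shr}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algo}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Global Convergence of Adaptive Projection-based Generalized
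Thresholding and a Square-Root Law for Its Learning Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Adaptive Projection-based Generalized Thresholding (APGT) algorithm
estimates a sparse vector in $\Real^L$ from a sliding window of $q$
measurements. Its convergence theorem, due to Slavakis, Kopsinis, Theodoridis
and McLaughlin, assumes that the estimates eventually select a feasible
support, and gives neither convergence nor a rate. We strengthen it in three
ways. First, for a wide class of stationary inputs and for noise within the
tolerance of the algorithm, we prove that the assumption holds almost surely
and that the estimates converge to the unknown vector. This is so for every
thresholding rule, window length and initial point, and for every sparsity
parameter at least as large as the true sparsity. Second, for white Gaussian
inputs, Gaussian noise and order-preserving rules with sparse outputs, we
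bound the error in finite time. If the sparsity is overestimated by any fixed
factor, the learning time is $L/q$ up to logarithms, for windows ranging from
about the sparsity level to $\sqrt L$. Third, we show that no thresholding
rule learns faster than $\max\{L/q,\sqrt L\}$. For sparsity up to about
$L^{1/4}$, the best sample complexity of the APGT is therefore $\sqrt L$, up
to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

An online estimator of a sparse vector has to revise its estimate whenever a
measurement arrives, without solving a new batch problem. The \textit{Adaptive
Projection-based Generalized Thresholding (APGT)} algorithm of Slavakis,
Kopsinis, Theodoridis and McLaughlin \cite{SKTM} does this in two moves. It
first takes an extrapolated average of the projections onto the hyperslabs
defined by the last $q$ measurements. It then applies \textit{Generalized
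Thresholding (GT)}, which leaves the $K$ largest of the $L$ entries unchanged
and shrinks the others by a rule of the user's choice.

Thresholding can move an estimate away from the unknown vector, because it may
keep the wrong entries. The main theorem of \cite{SKTM} avoids this difficulty
by a hypothesis on the orbit: from some time on, one fixed feasible vector is
supported on the $K$ largest entries of every estimate. It concludes that the
estimates approach the hyperslabs and have sparse cluster points. Whether the
algorithm finds the support, and how long it takes, are left open.

This paper answers these questions in three parts. First, the hypothesis on
the orbit is turned into a conclusion. Under a condition on the data alone,
which allows correlated inputs and tapped delay lines, the APGT almost surely
identifies the support and converges to the unknown vector. The result covers
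the whole GT family, and the convergence is linear for exact measurements.

Second, a finite-time bound is proved for Gaussian data. The error halves
every $O((L/q)\log^3L)$ samples, up to a polynomial prefactor, until it
reaches a noise floor. It suffices that $K$ exceed the true sparsity $K_*$ by,
say, ten percent. The case $K=K_*$ is also covered, with losses polynomial in
$K$. For steps as short as those of the APGT, the standard analysis of hard
thresholding requires $K\gtrsim(L/q)^2K_*$.

Third, this speed is shown to be optimal up to logarithms. Every GT rule, even
one which knows the solution, needs at least a constant times
$\max\{L/q,\sqrt L\}$ samples.

The finite-time proof does not use a one-step contraction. It rests on the
following observation. Once a wrong entry passes through zero, all the
significant true entries overtake it, and an order-preserving rule cannot
reverse this. It is thus enough to show that the arrival of new data makes
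the wrong entries change sign. The main technical work lies in doing so
although each measurement is used $q$ times.

Section~\ref{sec:problem} states the problem and reviews earlier work.
Section~\ref{sec:GT} describes the thresholding rules, and
Section~\ref{sec:algo} contains the algorithm and the results. Standard tools
are listed in App.~\ref{app:tools}, and the proofs occupy
Apps.~\ref{app:GT}--\ref{app:lower}.

\section{Problem Statement and Related Work}\label{sec:problem}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm,
and $\norm{\bm x}_0$ for the number of nonzero entries of $\bm x\in\Real^L$.
The vector $\bm x_T$ agrees with $\bm x$ on the index set $T$ and vanishes
elsewhere. For $\epsilon\geq0$, let $\psi_\epsilon(t)\coloneqq
\sign(t)\max\{|t|-\epsilon,0\}$; on vectors, $\psi_\epsilon$ acts entrywise.

The data follow the linear model
\begin{equation*}
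y_n=\bm u_n^\top\bm a_*+v_n,\qquad n\in\Natural=\{0,1,\ldots\},
\end{equation*}
where $\bm u_n\ne\bm0$. The unknown $\bm a_*$ has support $J_*$, of size
$K_*$, and $1\le K_*\le K<L$ throughout. Indices outside $J_*$ are called
\textit{null}. Given a tolerance $\epsilon_n\geq0$, the $n$th measurement
defines the hyperslab $S_n[\epsilon_n]\coloneqq\{\bm a:|\bm u_n^\top\bm
a-y_n|\le\epsilon_n\}$.

Let $J_{\bm x}^{(K)}$ contain the indices of the $K$ entries of $\bm x$ of
largest modulus, with ties resolved toward smaller indices. Let $(\bm a_n)$ be
the APGT estimates. Denote by $\Omega_n$ the set of vectors which are
supported in $J_{\bm a_n}^{(K)}$ and lie in every hyperslab of the current
window that $\bm a_n$ violates. The asymptotic part of \cite[Thm.~1]{SKTM},
which extends the convex theory of \cite{YO}, assumes that
\begin{equation}\label{eq:old}
\liminf_{n\to\infty}\Omega_n\neq\emptyset .
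\end{equation}
It asserts that $(\bm a_n)$ has cluster points, that they are $K$-sparse, and
that $\dist(\bm a_n,S_n[\epsilon_n])\to0$.

Much of the later work on projection methods with sparsity constraints is
local \cite{BLPW,HLN,Tam}. The same is true of the support guarantees for the
hard threshold LMS filter \cite{FM}. Hesse, Luke and Neumann \cite{HLN} also
prove global convergence of alternating projections, under a restricted
isometry condition on the row-space projector which requires more than $L/2$
measurements.

The closest global results concern iterative hard thresholding and its
stochastic versions \cite{JTK,NNW}. There, the contraction of a gradient step
must outweigh the expansion caused by thresholding. For a well-conditioned
problem and a step size $\eta$, this leads to the requirement $K\gtrsim
K_*/\eta^2$ \cite{JTK,QM}. Liu and Barber \cite{LB} lower it to order
$K_*/\eta$ with operators that also shrink the retained entries. For white
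inputs the APGT has $\eta\asymp q/L$, so at $q=\sqrt L$ the first requirement
exceeds the dimension.

Recent guarantees are obtained by changing the algorithm. Qiao and Maros
\cite{QM} modify the Polyak step size, Jeong and Needell \cite{JN} and Zhou and
Lin \cite{ZL} threshold only intermittently, and Yang and Sun \cite{YS} store
an $L\times L$ summary of all past data. Some of these methods need far fewer
than $\sqrt L$ samples. Our subject is the APGT as it was proposed, and our
lower bound shows that this gap is real.

\section{The Generalized Thresholding Mapping}\label{sec:GT}

Two classes of rules will be used.

\begin{definition}[GT step]\label{def:GT}
A vector $\bm z$ is obtained from $\bm x$ by a \textit{GT step} if $z_l=x_l$
for $l\in J_{\bm x}^{(K)}$, and $z_l$ lies in the closed interval between $0$
and $x_l$ for all other $l$.
\end{definition}

Every mapping $T_{\text{GT}}^{(K)}$ of \cite{SKTM} performs GT steps, with
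$z_l=\shr(x_l)$ outside $J_{\bm x}^{(K)}$. The strict shrinkage required there
is not needed here, and the rule may vary with time.

\begin{definition}[Regular GT step]\label{def:regular}
Let $\Kb\geq K$. A GT step is \textit{$\Kb$-regular} if $\norm{\bm z}_0\le\Kb$
and if $|x_j|<|x_l|$ implies $|z_j|\le|z_l|$.
\end{definition}

Hard thresholding is $K$-regular. The adaptive bridge rule of \cite{SKTM},
which keeps at most $K+P$ entries, is $(K+P)$-regular. More generally, any odd
nondecreasing function $\shr$, such as the soft, SCAD or garrote rule, gives a
$\Kb$-regular step if the entries below the $\Kb$ largest are set to zero.

\begin{lemma}\label{lem:GT}
Let $\bm z$ be obtained from $\bm x$ by a GT step, and put
$a_{\min}\coloneqq\min_{l\in J_*}|a_{*,l}|$.
\begin{enumerate}
\item\label{gt:a} $\norm{\bm z}\le\norm{\bm x}$ and
$\norm{\bm z-\bm a_*}\le\norm{\bm x-\bm a_*}+\norm{\bm a_*}$.
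\item\label{gt:b} $\norm{(\bm z-\bm x)_{J_*}}\le\norm{\bm x_{J_*^c}}$ and
$\norm{\bm z-\bm a_*}\le2\norm{\bm x-\bm a_*}$.
\item\label{gt:c} If $\norm{\bm x-\bm a_*}<a_{\min}/\sqrt2$, then $J_*\subset
J_{\bm x}^{(K)}$ and $\norm{\bm z-\bm a_*}\le\norm{\bm x-\bm a_*}$.
\end{enumerate}
\end{lemma}

The proof is in App.~\ref{app:GT}. The last part is the familiar local
argument; see \cite{BLPW,FM}.

\section{The APGT Algorithm, Its Global Convergence, and Its Learning
Time}\label{sec:algo}

\begin{algo}[APGT \cite{SKTM}]\label{alg}
Fix $q\geq1$, $\varepsilon'\in(0,1]$ and $\bm a_0\in\Real^L$. At time $n$, do
the following.
\begin{enumerate}
\item Let $\mathcal J_n\coloneqq\{\max\{0,n-q+1\},\ldots,n\}$. Form the matrix
$\Uh_n$ with rows $\bm u_i^\top/\norm{\bm u_i}$, and the vector $\bm r_n$ with
entries $\psi_{\epsilon_i}(\bm u_i^\top\bm a_n-y_i)/\norm{\bm u_i}$, for
$i\in\mathcal J_n$.
\item Choose $\lambda_n\in[\varepsilon',2-\varepsilon']$ and compute
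\begin{equation}\label{eq:step}
\bm x_n\coloneqq\bm a_n-\lambda_n\beta_n\Uh_n^\top\bm r_n,\qquad
\beta_n\coloneqq\|\bm r_n\|^2\big/\|\Uh_n^\top\bm r_n\|^2,
\end{equation}
with $\beta_n\coloneqq1$ if the denominator vanishes.
\item Obtain $\bm a_{n+1}$ from $\bm x_n$ by a GT step.
\end{enumerate}
\end{algo}

The projection of $\bm a_n$ onto $S_i[\epsilon_i]$ is $\bm a_n-r_{n,i}\bm
u_i/\norm{\bm u_i}$. Hence \eqref{eq:step} is the update of \cite{SKTM}, with
its uniform weights and with $\lambda_n=\mu_n/\mathcal M_n$. We write $\bm
e_n\coloneqq\bm a_n-\bm a_*$ for the error.

\subsection{Convergence for every thresholding rule}

Call a stationary ergodic process $(\bm\xi_n)_{n\in\mathbb Z}$ \textit{rich}
if, for every $m\geq1$ and every nonempty open set $O$,
\[
\prob\{(\bm\xi_0,\ldots,\bm\xi_{m-1})\in O\mid(\bm\xi_n)_{n<0}\}>0
\quad\text{almost surely}.
\]
An i.i.d.\ sequence with a positive density is rich, and so is any stable
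autoregressive process driven by such a sequence.

\begin{assumption}\label{ass:one}\mbox{}
\begin{enumerate}
\item Either $(\bm u_n)$ is rich, or $q\le L$ and $\bm
u_n=(\xi_n,\ldots,\xi_{n-L+1})^\top$ for a rich scalar process $(\xi_n)$.
\item\label{ass:noise} There is an $\bar\epsilon<\infty$ such that
$|v_n|\le\epsilon_n\le\bar\epsilon$ for all $n$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Global convergence]\label{thm:global}
Under Assumption~\ref{ass:one}, the following hold with probability one,
simultaneously for all $\bm a_*$, $K\geq K_*$ and $\bm a_0$, and for all
admissible noises, tolerances, relaxations and GT steps.
\begin{enumerate}
\item For all large $n$, we have $J_*\subset J_{\bm a_n}^{(K)}$ and
$\norm{\bm e_{n+1}}\le\norm{\bm e_n}$. In particular, $\bm
a_*\in\liminf_n\Omega_n$, so \eqref{eq:old} holds.
\item $\lim_{n\to\infty}\bm a_n=\bm a_*$.
\item If $\bar\epsilon=0$, then $\limsup_n n^{-1}\log\norm{\bm e_n}\le-c$,
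where $c>0$ depends only on the law of the inputs, on $q$ and on
$\varepsilon'$.
\end{enumerate}
\end{theorem}

\begin{proof}
See App.~\ref{app:global}.
\end{proof}

No bound on the condition number of the inputs is needed. The tolerances need
not tend to zero either, because rich inputs are unbounded.

Monotonicity cannot be expected from the start. Take $L=2$, $K=q=\lambda_0=1$,
$\epsilon_0=v_0=0$, $\bm a_*=(11,0)^\top$, $\bm a_0=(1,0)^\top$ and $\bm
u_0=(1,2)^\top$. Then $\Omega_0=\{\bm a_*\}$ and $\bm x_0=(3,4)^\top$. Hard
thresholding gives $\bm a_1=(0,4)^\top$, so the distance to $\Omega_0$ grows
from $10$ to $\sqrt{137}$. The finite-step statements 1 and 2 of
\cite[Thm.~1]{SKTM}, as printed in the arXiv version, should therefore be read
with $J^{(K)}_{\bm a_{n+1}}$ in place of $J^{(K)}_{\bm a_n}$. The asymptotic
statement is not affected.

\subsection{The learning time}

The proof of Thm.~\ref{thm:global} gives no useful bound on the time needed to
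find the support. For this we turn to the data model of the experiments in
\cite{SKTM}, where $\lambda_n=1$ and $\epsilon_n=1.3\sigma$.

\begin{assumption}\label{ass:two}\mbox{}
\begin{enumerate}
\item The $\bm u_n\sim\mathcal N(\bm0,\bm I_L)$ and $v_n\sim\mathcal
N(0,\sigma^2)$, $\sigma\geq0$, are all independent. Moreover,
$\epsilon_n=\epsilon\in[0,2\sigma]$ and $\lambda_n=\lambda\in(0,2)$.
\item The vectors $\bm a_*$ and $\bm a_0$ are deterministic, and $\norm{\bm
a_0}_0\le\Kb$. Every GT step is $\Kb$-regular, and $\bm a_{n+1}$ is a
measurable function of the data up to time $n$.
\item With $\Gamma\coloneqq\Kb/(K-K_*+1)$ and
$q_0\coloneqq\Gamma^2\Kb\log^7L$,
\[
q_0\le q\le\min\bigl\{\sqrt L,\ L/(\Kb\log L)^2\bigr\}.
\]
\end{enumerate}
\end{assumption}

\begin{theorem}[Finite-time error bound]\label{thm:rate}
There are constants $C$ and $L_0$, depending only on $\lambda$, such that the
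following holds under Assumption~\ref{ass:two} for $L\geq L_0$. With
probability at least $1-1/L$, for all $n\le L^3$,
\begin{equation}\label{eq:rate}
\norm{\bm a_n-\bm a_*}\le8L^2\bigl(\norm{\bm a_0}+\norm{\bm
a_*}+\sigma\bigr)2^{-n/\tau}+2\sigma\sqrt{q_0/q},
\qquad\text{where}\quad\tau\le C\,\Gamma\,\frac Lq\log^3L .
\end{equation}
\end{theorem}

\begin{proof}
See App.~\ref{app:rate}.
\end{proof}

Nothing is assumed about the sizes of the nonzero entries of $\bm a_*$. If
$\Gamma$ and $\Kb/K_*$ are bounded, the last term of \eqref{eq:rate} is, up to
logarithms, the minimax error for $q$ measurements \cite{RWY}. The next result
limits the speed of every rule, regular or not.

\begin{theorem}[Speed limit]\label{thm:lower}
Let the $\bm u_n\sim\mathcal N(\bm0,\bm I_L)$ be independent, let $\bm a_*$ be
deterministic, and let $|v_n|\le\epsilon_n$ and $\bm a_0=\bm0$. For every $q$,
and for arbitrary relaxations and GT steps, which may depend on $\bm a_*$ and
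on future data,
\[
\prob\Bigl\{\min_{m\le n}\norm{\bm a_m-\bm a_*}\le\tfrac12\norm{\bm
a_*}\Bigr\}\le\frac{8}{\varepsilon'}\cdot\frac{n\min\{n,q\}}{L}.
\]
\end{theorem}

\begin{proof}
See App.~\ref{app:lower}.
\end{proof}

\begin{corollary}[The square-root law]\label{cor}
In the setting of Thm.~\ref{thm:rate}, let $\sigma=0$, $\bm a_0=\bm0$,
$K\geq1.1K_*$ and $\Kb\le2K$. For $\varepsilon\in[e^{-L},1/2]$, let
$n_\varepsilon$ be the first $n$ with $\norm{\bm e_n}\le\varepsilon\norm{\bm
a_*}$. With probability at least $0.9-1/L$,
\[
c\,\frac Lq\le n_\varepsilon\le C\,\frac Lq\,\log^3L\,\log\frac L\varepsilon ,
\]
where $c,C>0$ depend only on $\lambda$. If $\Kb\le L^{1/4}/\log L$ and $L$ is
large, then $q=\lfloor\sqrt L\rfloor$ is allowed, and $O(\sqrt
L\log^3L\log(L/\varepsilon))$ samples suffice. For any window and any GT rule,
$n_\varepsilon\geq c\sqrt L$ with probability at least $0.9$.
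\end{corollary}

\begin{proof}
Here $\Gamma\le22$, so the upper bounds follow from \eqref{eq:rate}. For the
lower bounds, apply Thm.~\ref{thm:lower} with
$\varepsilon'=\min\{\lambda,2-\lambda\}$ and
$n=\lfloor(\varepsilon'/80)\max\{L/q,\sqrt L\}\rfloor$.
\end{proof}

\section{Conclusions}

Three facts about the APGT were established: (i) with rich inputs it finds the
support and converges under every GT rule, with no hypothesis on its orbit;
(ii) with Gaussian data and regular rules, its speed grows in proportion to
the window length up to $q=\sqrt L$; and (iii) no rule or window improves on
$\sqrt L$ samples. The logarithmic factors in Thm.~\ref{thm:rate} were not
optimized, and its hypotheses require dimensions far above those simulated in
\cite{SKTM}. We do not know whether the factor $\Gamma$ is necessary when $K$
is very close to $K_*$.

\appendix

\section{Probabilistic Tools}\label{app:tools}

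We use three standard facts.

\begin{enumerate}[label=(F\arabic*),itemindent=28pt]
\item\label{F1} Let the pairs $(X_i,Y_i)$ be independent. Suppose that $|X_i|$
is at most the modulus of a centered Gaussian variable of standard deviation
at most $s$, and that $Y_i$ is centered Gaussian with standard deviation at
most $c_i$. Then, with probability at least $1-2e^{-t}$,
\[
\Bigl|\sum_i(X_iY_i-\expect X_iY_i)\Bigr|\le
Cs\Bigl(\bigl(t\textstyle\sum_ic_i^2\bigr)^{1/2}+t\max_ic_i\Bigr),
\]
where $C$ is absolute. This is Bernstein's inequality \cite[Lemma~2.7.7 and
Thm.~2.8.1]{Ver}.
\item\label{F2} With probability at least $1-2e^{-t^2/2}$, all singular values
of an $m\times k$ standard Gaussian matrix, $m\geq k$, are within $\sqrt k+t$
of $\sqrt m$ \cite[Thm.~II.13]{DS}.
\item\label{F3} For $\gamma\le1$, the unit ball and the unit sphere of
$\Real^k$ have $\gamma$-nets with at most $(3/\gamma)^k$ points
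\cite[Cor.~4.2.13]{Ver}.
\end{enumerate}

\section{Properties of the GT and Projection Steps}\label{app:GT}

\begin{proof}[Proof of Lemma~\ref{lem:GT}]
Part~\ref{gt:a} follows from $|z_l|\le|x_l|$ and
$|z_l-a_{*,l}|\le\max\{|x_l-a_{*,l}|,|a_{*,l}|\}$.

Put $J=J_{\bm x}^{(K)}$. Since $|J_*\setminus J|\le|J\setminus J_*|$, we have
$\norm{(\bm z-\bm x)_{J_*}}\le\norm{\bm x_{J_*\setminus J}}\le\norm{\bm
x_{J\setminus J_*}}$. Also $\bm z-\bm a_*=(\bm x_{J_*}-\bm a_*+\bm
z_{J_*^c})+(\bm z-\bm x)_{J_*}$, and the first summand has norm at most
$\norm{\bm x-\bm a_*}$. This gives part~\ref{gt:b}.

In part~\ref{gt:c}, any $l\in J_*$ and $j\notin J_*$ satisfy
$|x_l-a_{*,l}|+|x_j|<a_{\min}$, so $|x_l|>|x_j|$. Hence $J_*\subset J$, and
the second summand vanishes.
\end{proof}

We also need the usual inequality for extrapolated projections \cite{YO}.
Suppose that $\bm a_*\in S_i[\epsilon_i]$ for all $i\in\mathcal J_n$. Then
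$r_{n,i}\bm u_i^\top\bm e_n/\norm{\bm u_i}\geq r_{n,i}^2$ for these $i$. Hence
$\bm e_n^\top(\bm x_n-\bm a_n)\le-\lambda_n\beta_n\norm{\bm r_n}^2\le-\norm{\bm
x_n-\bm a_n}^2/\lambda_n$, and so
\begin{equation}\label{eq:fejer}
\norm{\bm x_n-\bm a_*}^2\le\norm{\bm
e_n}^2-\frac{2-\lambda_n}{\lambda_n}\norm{\bm x_n-\bm a_n}^2 .
\end{equation}

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

We show that certain finite input patterns reduce the error under every rule,
and that they occur while the error is bounded. This scheme is borrowed from
the stability theory of Markov chains \cite{MT}. The stationary majorant used
below is in the manner of Loynes \cite{Loynes}.

Define a periodic sequence $(\bm t_i)_{i\geq0}$ of unit vectors. If $q\le L$,
it runs cyclically through the standard basis. If $q>L$, it runs cyclically
through $q$ unit vectors with $\sum_i\bm t_i\bm t_i^\top=(q/L)\bm I$; such
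tight frames exist for all $q>L$ \cite{GKK}.

\begin{lemma}\label{lem:reset}
Let Assumption~\ref{ass:one}.\ref{ass:noise} hold. For every
$\vartheta\in(0,1)$ there are $m\in\Natural$ and $A,\gamma>0$, depending only
on $\vartheta,L,q,\varepsilon'$, such that
\begin{equation}\label{eq:block}
\norm{\bm u_{n+i}/A-\bm t_i}<\gamma\qquad(0\le i<m)
\end{equation}
implies $\norm{\bm e_{n+m}}\le\vartheta\max\{\norm{\bm e_n},\bar\epsilon\}$.
\end{lemma}

\begin{proof}
Count time from $n$, and put $B=\max\{\norm{\bm e_0},\bar\epsilon\}$. By
\eqref{eq:fejer} and Lemma~\ref{lem:GT}.\ref{gt:b}, $\norm{\bm e_k}\le2^kB$
for all $k$. We may assume that $B>0$.

Fix $m>q$ and $\alpha>0$. For $q\le k<m$, let $\bm V_k$ have rows $\bm
t_{k-q+1}^\top,\ldots,\bm t_k^\top$, and let $\bm\Pi_k$ be the orthogonal
projector onto their span. It is a diagonal matrix. We claim that, for $A$
large and $\gamma$ small,
\begin{equation}\label{eq:ideal}
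\bm x_k-\bm a_*=(\bm I-\lambda_k\bm\Pi_k)\bm e_k+\bm g_k,\qquad\norm{\bm
g_k}\le\alpha B .
\end{equation}
Indeed, the entries of $\bm r_k-\Uh_k\bm e_k$ have modulus at most
$2\bar\epsilon/\norm{\bm u_i}$. So, as $A\to\infty$ and $\gamma\to0$, we have
$\Uh_k\to\bm V_k$ and $(\bm r_k-\bm V_k\bm e_k)/B\to\bm0$, uniformly over all
orbits. If $q\le L$, then $\bm V_k\bm V_k^\top=\bm I$ and $\bm V_k^\top\bm
V_k=\bm\Pi_k$. Thus $\beta_k\to1$, and the claim follows. If $q>L$, then $\bm
V_k^\top\bm V_k=(q/L)\bm I$ and $\bm\Pi_k=\bm I$. In this case $\beta_k\to
L/q$ uniformly over $\norm{\bm e_k}\geq\alpha B/2$, which gives the claim for
such $\bm e_k$. For smaller $\bm e_k$, \eqref{eq:fejer} gives $\norm{\bm
g_k}\le2\norm{\bm e_k}\le\alpha B$.

A product of $k$ consecutive matrices $\bm I-\lambda_i\bm\Pi_i$ has norm at
most $\pi(k)\coloneqq(1-\varepsilon'/2)^{\lfloor k/L\rfloor}$. A GT step
multiplies $\bm x_k$ by a diagonal contraction, which commutes with these
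matrices. So \eqref{eq:ideal} yields
\[
\norm{(\bm x_k)_{J_*^c}}\le\bigl(2^q\pi(k-q)+m\alpha\bigr)B\qquad(q\le k<m).
\]
On $J_*$, \eqref{eq:ideal} and Lemma~\ref{lem:GT}.\ref{gt:b} give
\[
\norm{(\bm e_m)_{J_*}}\le2^q\pi(m-q)B+\sum_{k=q}^{m-1}\pi(m-1-k)\bigl(\alpha
B+\norm{(\bm x_k)_{J_*^c}}\bigr).
\]
Together,
$\norm{\bm e_m}\le(m+2)\bigl[2^q\pi(\lfloor(m-q-1)/2\rfloor)+(m+1)\alpha\bigr]B$.
Choose first $m$ large, then $\alpha$ small, and finally $A$ and $\gamma$.
\end{proof}

Call $[n,n+m)$ a \textit{$\vartheta$-block} if \eqref{eq:block} holds with the
parameters belonging to $\vartheta$. Given $(\bm u_n)_{n<0}$, a
$\vartheta$-block starts at time $L$ with almost surely positive probability.
For rich inputs this is the definition. For a delay line, it suffices that
$\xi_0,\ldots,\xi_{L+m}$ be close to the sequence which equals $A$ at the
multiples of $L$ and $0$ elsewhere.

Let $b(i,n)$ be the largest number of disjoint $\frac12$-blocks in $[i,n)$. By
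the ergodic theorem, the starting times of such blocks have a deterministic
positive density. Hence there is a constant $c_0>0$ such that, almost surely,
$b(0,n)\geq c_0n$ and $b(-n,0)\geq c_0n$ for all large $n$. Consequently,
\[
Z_n\coloneqq\sum_{i\le n}2^{-b(i,n)}
\]
is finite, stationary, and determined by $(\bm u_i)_{i<n}$.

Now put $B=\norm{\bm a_*}+\bar\epsilon$. By \eqref{eq:fejer} and
Lemma~\ref{lem:GT}.\ref{gt:a}, one iteration increases the error by at most
$B$. By Lemma~\ref{lem:reset}, a $\frac12$-block turns an error $E$ into at
most $E/2+B$. Select disjoint $\frac12$-blocks greedily, going backward from
$n$. For every $i$, exactly $b(i,n)$ of them lie in $[i,n)$. Applying the two
bounds along this selection gives
\[
\norm{\bm e_n}\le\norm{\bm e_0}+BZ_n .
\]

Choose $z$ with $\prob\{Z_0\le z\}>0$, and let
$\vartheta\in\{\frac12,\frac13,\ldots\}$. The event that $Z_0\le z$ and a
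$\vartheta$-block starts at time $L$ has positive probability. By ergodicity,
its shift by $n$ occurs for infinitely many $n\geq0$, almost surely. For these
$n$,
\[
\norm{\bm e_{n+L+m}}\le\vartheta\bigl(\norm{\bm e_0}+B(z+L)\bigr).
\]
Thus $\liminf_n\norm{\bm e_n}=0$ on an event of probability one that depends
only on the inputs.

Once $\norm{\bm e_n}<a_{\min}/\sqrt2$, \eqref{eq:fejer} and
Lemma~\ref{lem:GT}.\ref{gt:c} show that the error never increases again, and
that $J_*\subset J^{(K)}_{\bm a_n}$ from then on. This proves parts 1 and 2.
If $\bar\epsilon=0$, every later $\frac12$-block halves the error, which gives
part 3 with $c=c_0\log2$. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\subsection{Notation}

In this appendix $L$ is large, and $C,c>0$ depend only on $\lambda$. Three
further constants $C_1,c_1,C_2$ will be fixed in this order. The symbols
$O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$ and may depend on these three,
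but $C$ and $c$ do not. Put
\begin{gather*}
\Lambda=\log L,\qquad d=K-K_*+1,\qquad\eta=\lambda q/L,\qquad
\delta=\sqrt{\Kb\Lambda/q},\qquad\nu=\sqrt{\Kb\Lambda\eta},\\
\kappa_0=1/30,\qquad\rho=1-\kappa_0\eta,\qquad
p=\lceil10\Lambda/(\kappa_0\eta)\rceil .
\end{gather*}
Assumption~\ref{ass:two} gives
\begin{equation}\label{eq:param}
\eta q\le2,\quad\nu=\delta\sqrt{\eta q}\le2\delta,\quad
\nu\sqrt{\Kb}\le\sqrt{2/\Lambda},\quad q+1/\eta+1\le p\le L,\quad
\rho^p\le L^{-10}.
\end{equation}
Let $B=\norm{\bm a_0}+\norm{\bm a_*}+\sigma$. The error will be followed
through the \textit{scales}
\[
R_k=\max\bigl\{2^{-k}L^2B,\ \sigma\sqrt{q_0/q}\bigr\},\qquad0\le k\le L^3 .
\]
For a scale $R$, write $\Sigma=R+\sigma$. Since
$\Gamma\delta\Lambda^3=\sqrt{q_0/q}\le1$,
\begin{equation}\label{eq:scale}
\Gamma\delta\Lambda^3\Sigma\le2R .
\end{equation}

A vector is called \textit{sparse} if it has at most $2\Kb$ nonzero entries;
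every $\bm e_n$ is sparse. Define the norm $\snorm{\bm
z}=\max_{|T|\le2\Kb}\norm{\bm z_T}$. Moduli and maxima of vectors are taken
entrywise.

Gaussian integration by parts gives
\[
\expect\{\psi_\epsilon(\bm u_i^\top\bm f-v_i)\bm u_i\}=\kappa(\bm f)\bm f,
\qquad\kappa(\bm f)\coloneqq\prob\{|\bm u_i^\top\bm f-v_i|\geq\epsilon\}.
\]
As $\epsilon\le2\sigma$, we have $0.045\le\kappa(\bm f)\le1$. Define the
fluctuation of one window, and its filtered version, by
\[
\bm\Xi_n(\bm f)=\frac1q\sum_{i\in\mathcal J_n}\psi_\epsilon(\bm u_i^\top\bm
f-v_i)\bm u_i-\kappa(\bm f)\bm f,\qquad
\bm F_{m,n}(\bm f)=\sum_{k=m}^{n-1}\eta\rho^{n-1-k}\,\bm\Xi_k(\bm f).
\]
Here $n\geq q$ and $\max\{q,n-p\}\le m<n$. The $i$th measurement enters $\bm
F_{m,n}$ with the weight
\begin{equation}\label{eq:weights}
\omega_i^{m,n}=\frac1q\sum_{m\le k<n,\ i\in\mathcal J_k}\eta\rho^{n-1-k},
\qquad\text{and}\qquad0\le\omega_i^{m,n}\le\eta,\quad
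\sum_i\omega_i^{m,n}\le\frac1{\kappa_0}.
\end{equation}

\subsection{Uniform estimates}

\begin{lemma}\label{lem:uniform}
There is an event $\mathcal E$, of probability at least $1-L^{-2}$, on which
the following hold for all $q\le n\le2L^3$, all scales $R$, and all sparse
$\bm f,\bm f'$ of norm at most $3R$:
\begin{align}
\snorm{\bm\Xi_n(\bm f)}&\le C\delta\Sigma,&
\snorm{\bm\Xi_n(\bm f)-\bm\Xi_n(\bm f')}&\le
C\delta\bigl(\|\bm f-\bm f'\|+L^{-4}R\bigr),\label{eq:U1}\\
\bigl\|\max_m|\bm F_{m,n}(\bm f)|\bigr\|_\circ&\le C\nu\Sigma,&
\bigl\|\max_m|\bm F_{m,n}(\bm f)-\bm F_{m,n}(\bm f')|\bigr\|_\circ&\le
C\nu\bigl(\|\bm f-\bm f'\|+L^{-4}R\bigr),\label{eq:U2}
\end{align}
and
\begin{equation}\label{eq:U3}
\norm{\bm\Xi_n(\bm e_{n-q+1})}_\infty\le
C\sqrt{\Lambda/q}\,\bigl(\norm{\bm e_{n-q+1}}+\sigma\bigr).
\end{equation}
If $\norm{\bm e_n}\le3R$, then
\begin{equation}\label{eq:dyn}
\bm x_n=\bm a_n-\eta\kappa_n\bm e_n-\eta\bm w_n,\qquad
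\kappa_0\le\kappa_n\le2,\qquad
\snorm{\bm w_n-\bm\Xi_n(\bm e_n)}\le C\delta\sqrt\eta\,\Sigma .
\end{equation}
Finally, $\norm{\bm e_n}\le LB$ for $0\le n\le q$.
\end{lemma}

\begin{proof}
By \ref{F2} and a union bound, the following hold for all windows up to time
$2L^3$, with probability at least $1-L^{-3}$. First, $|L/\norm{\bm
u_i}^2-1|\le C\sqrt{\Lambda/L}$. Second, the eigenvalues of $\Uh_n\Uh_n^\top$,
and hence $\beta_n$, are within $C\sqrt\eta$ of $1$. Third,
$\sum_{i\in\mathcal J_n}v_i^2\le4q\sigma^2$ and $\sum_{i\in\mathcal J_n}(\bm
u_i^\top\bm f)^2\le4q\norm{\bm f}^2$ for all sparse $\bm f$.

Consider the second bound in \eqref{eq:U2}. Fix $n,R,\bm f,\bm f'$, a set $T$
with $|T|\le2\Kb$, a unit vector $\bm h$ supported on $T$, and times
$(m_j)_{j\in T}$. The quantity $\sum_{j\in T}h_j(\bm F_{m_j,n}(\bm f)-\bm
F_{m_j,n}(\bm f'))_j$ has the form in \ref{F1}, with
\[
X_i=\psi_\epsilon(\bm u_i^\top\bm f-v_i)-\psi_\epsilon(\bm u_i^\top\bm
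f'-v_i),\qquad Y_i=\sum_{j\in T}\omega_i^{m_j,n}h_ju_{i,j}.
\]
Here $|X_i|\le|\bm u_i^\top(\bm f-\bm f')|$, and the standard deviation of
$Y_i$ is at most $\omega_i^{m,n}$ for $m=\max\{q,n-p\}$. By \eqref{eq:weights},
the quantity is at most $C(\sqrt{\eta t}+\eta t)\norm{\bm f-\bm f'}$, except
with probability $2e^{-t}$.

Let $\bm h$ range over a $\frac12$-net of the unit vectors supported on $T$.
Let $\bm f,\bm f'$ range over an $L^{-8}R$-net of the sparse vectors of norm
at most $3R$. By \ref{F3}, there are at most $L^{C\Kb}$ choices in all,
including those of $n$, $R$, $T$ and $(m_j)$. Take $t$ to be a large multiple
of $\Kb\Lambda$. Since $\nu\le1$, this proves the bound on the net, except
with probability $L^{-4}$. It extends to all $\bm f,\bm f'$ because each
$\bm\Xi_k$ is $CL$-Lipschitz when $\norm{\bm u_i}^2\le2L$.

The first bound in \eqref{eq:U2} is proved in the same way, with
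$X_i=\psi_\epsilon(\bm u_i^\top\bm f-v_i)$. For \eqref{eq:U1}, use the weights
$1/q$. The vector $\bm e_{n-q+1}$ is independent of the data in $\mathcal
J_n$, so \eqref{eq:U3} follows by applying \ref{F1} conditionally to each
coordinate, with $t=10\Lambda$.

The identity in \eqref{eq:dyn} is \eqref{eq:step}, with
$\kappa_n=\beta_n\kappa(\bm e_n)$ and
\[
\bm w_n=\beta_n\bm\Xi_n(\bm e_n)+\frac{\beta_n}q\sum_{i\in\mathcal
J_n}\Bigl(\frac L{\norm{\bm u_i}^2}-1\Bigr)\psi_\epsilon(\bm u_i^\top\bm
e_n-v_i)\bm u_i .
\]
By the Cauchy--Schwarz inequality, the last term has $\circ$-norm at most
$C\sqrt{\Lambda/L}\,\Sigma\le C\delta\sqrt\eta\,\Sigma$. The same bound holds
for $(\beta_n-1)\bm\Xi_n(\bm e_n)$.

Finally, $\|\bm r_n-\Uh_n\bm e_n\|\le C\sigma\sqrt\eta$. Since $\lambda<2$, we
also have $\|\bm I-\lambda\beta_n\Uh_n^\top\Uh_n\|\le1$. With
Lemma~\ref{lem:GT}.\ref{gt:a}, this gives $\norm{\bm e_{n+1}}\le\norm{\bm
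e_n}+\sigma+\norm{\bm a_*}$, and the last assertion follows.
\end{proof}

The errors depend on the data in the window. The next lemma replaces them by
one fixed vector, provided that they stay close to a short path.

\begin{lemma}\label{lem:path}
Let $\mathcal E$ hold, and let $q\le m_0<n\le\min\{m_0+p,2L^3\}$. Suppose that
$\bar{\bm f}$, $\bm f_k$ and $\bm e_k$, for $m_0\le k<n$, are sparse and of
norm at most $3R$, and that $\norm{\bm e_k-\bm f_k}\le\Delta$. Then
\begin{multline*}
\Bigl\|\max_{m_0\le m<n}\Bigl|\sum_{k=m}^{n-1}\eta\rho^{n-1-k}\bm w_k-\bm
F_{m,n}(\bar{\bm f})\Bigr|\Bigr\|_\circ\\
\le C\nu\Bigl(\|\bm f_{m_0}-\bar{\bm f}\|+\sum_{k=m_0+1}^{n-1}\norm{\bm
f_k-\bm f_{k-1}}\Bigr)+C\delta\bigl(\Delta+\sqrt\eta\,\Sigma\bigr).
\end{multline*}
\end{lemma}

\begin{proof}
By \eqref{eq:U1} and \eqref{eq:dyn}, replacing every $\bm w_k$ by
$\bm\Xi_k(\bm f_k)$ costs at most $C\delta(\Delta+\sqrt\eta\,\Sigma)$. With
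$m\vee k=\max\{m,k\}$, telescoping gives
\[
\sum_{k=m}^{n-1}\eta\rho^{n-1-k}\bm\Xi_k(\bm f_k)=\bm F_{m,n}(\bm
f_{m_0})+\sum_{k=m_0+1}^{n-1}\bigl(\bm F_{m\vee k,n}(\bm f_k)-\bm F_{m\vee
k,n}(\bm f_{k-1})\bigr).
\]
Subtract $\bm F_{m,n}(\bar{\bm f})$ and apply \eqref{eq:U2} to each
difference. The remainders total at most $C\nu pL^{-4}R\le
C\delta\sqrt\eta\,\Sigma$.
\end{proof}

\subsection{Halving the error}

Set
\[
N(R)=C_1\nu\Lambda(R+\sigma),\qquad Q=\lceil
C_2\Gamma\Lambda^2\rceil,\qquad\tau=2p(Q+1).
\]
Then $\tau=O(\Gamma\Lambda^3L/q)$, as required, and $\tau\le L$. Call $\bm
a_n$ \textit{$R$-admissible} if $\norm{\bm e_n}\le R$ and $\norm{(\bm
a_n)_{J_*^c}}\le N(R)/2$.

\begin{lemma}\label{lem:stage}
Let $R$ be a scale. Let $n_1\in[q,L^3]$ be a random time such that $\{n_1=n\}$
is determined by the data before time $n$. On $\mathcal E$, and outside an
event of probability at most $L^{-10}$, the following holds. If $\bm a_{n_1}$
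is $R$-admissible, then $\norm{\bm e_n}\le2R$ for all $n\in[n_1,n_1+\tau]$,
and $\bm a_n$ is $(R/2)$-admissible for some $n\in(n_1,n_1+\tau]$.
\end{lemma}

\begin{proof}
All times below lie in $[n_1,n_1+\tau]$. Write $N=N(R)$, and define
\[
\theta=N/\sqrt d,\qquad\bm f_n=\psi_\theta(\bm a_n)-\bm
a_*,\qquad\Delta=\sqrt{\Kb}\,\theta=\sqrt\Gamma N .
\]
A soft-thresholded variable is also the basis of the sparse Kaczmarz method
\cite{SL}. Here it appears only in the analysis, where it removes the jumps
caused by the GT steps. By \eqref{eq:param} and \eqref{eq:scale},
\begin{equation}\label{eq:Delta}
\norm{\bm e_n-\bm f_n}\le\Delta=O(\sqrt\Gamma\delta\Lambda\Sigma)=o(R).
\end{equation}

\smallskip\noindent\textit{Step 1: stability.} We claim that
\begin{equation}\label{eq:stable}
\norm{\bm e_n}\le2R,\qquad\sum_{k=n_1}^{n_1+\tau-1}\norm{\bm f_{k+1}-\bm
f_k}^2\le8\eta R^2,\qquad\norm{(\bm a_n)_{J_*^c}}\le\frac N4\ \text{ if }n\geq
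n_1+p .
\end{equation}
Assume inductively that $\norm{\bm e_k}\le2R$ for $n_1\le k\le n$, and that
$\snorm{(\bm x_k)_{J_*^c}}\le N$ for $n_1\le k<n$.

Let $k<n$ and $l\notin J^{(K)}_{\bm x_k}$. The set $J^{(K)}_{\bm
x_k}\cup\{l\}$ contains at least $d$ null indices, and the corresponding
entries of $\bm x_k$ have modulus at least $|x_{k,l}|$. Hence
$|x_{k,l}|\le\theta$. It follows that $\psi_\theta(\bm
a_{k+1})=\psi_\theta(\bm x_k)$, whatever the rule. Since $\psi_\theta$ is
nondecreasing and $1$-Lipschitz,
\begin{equation}\label{eq:fstep}
\bm f_{k+1}-\bm f_k=-\eta\bm D_k(\kappa_k\bm e_k+\bm w_k),
\end{equation}
where $\bm D_k$ is diagonal, has entries in $[0,1]$, and vanishes outside
$\supp(\bm a_k)\cup\supp(\bm a_{k+1})$. As $\snorm{\bm w_k}\le C\delta\Sigma$,
we get $\norm{\bm f_{k+1}-\bm f_k}\le C\eta\Sigma$.

For a null index $j$ and a sign $s$, \eqref{eq:dyn} and
Definition~\ref{def:GT} give
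\begin{equation}\label{eq:null}
sx_{k,j}\le\rho\,(sa_{k,j})_+-\eta sw_{k,j},\qquad
(sa_{k+1,j})_+\le(sx_{k,j})_+ .
\end{equation}
Iterating from $m_0=\max\{n_1,n+1-p\}$, we obtain
\[
|x_{n,j}|\le\rho^{n+1-m_0}|a_{m_0,j}|+\max_{m_0\le m\le
n}\Bigl|\sum_{k=m}^n\eta\rho^{n-k}w_{k,j}\Bigr| .
\]
Apply Lemma~\ref{lem:path} with $\bar{\bm f}=\bm f_{m_0}$, and the first bound
in \eqref{eq:U2}. The path has length at most $Cp\eta\Sigma\le
C\Lambda\Sigma$, so
\[
\snorm{(\bm x_n)_{J_*^c}}\le\rho^{n+1-m_0}\norm{(\bm
a_{m_0})_{J_*^c}}+C\nu\Lambda\Sigma+C\delta\sqrt\Gamma N .
\]
Fix $C_1\geq1$ so large that the middle term is at most $N/8$. The last term
is $o(N)$. The first is at most $N/2$, and at most $L^{-10}N$ if $n+1\geq
n_1+p$. Thus $\snorm{(\bm x_n)_{J_*^c}}\le N$, and the bound improves to $N/4$
in the latter case. In particular, \eqref{eq:fstep} holds for $k=n$ as well.

Put $\bm g_k=\bm f_k-\bm e_k-\bm w_k/\kappa_k$. Each coordinate of
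\eqref{eq:fstep} reads $f'=(1-t)f+tg$, where $f,f',g$ are the entries of $\bm
f_k,\bm f_{k+1},\bm g_k$ and $0\le t\le2\eta$. Therefore
\[
f'^2=(1-t)f^2+tg^2-t(1-t)(f-g)^2\le f^2+tg^2-\frac{(f'-f)^2}{4\eta}.
\]
At most $2\Kb$ coordinates have $t\neq0$. Summing over the coordinates, we get
\[
\norm{\bm f_{k+1}}^2+\frac{\norm{\bm f_{k+1}-\bm f_k}^2}{4\eta}\le\norm{\bm
f_k}^2+C\eta\bigl(\Delta^2+\delta^2\Sigma^2\bigr).
\]
By \eqref{eq:Delta} and \eqref{eq:scale}, the last terms add up over $\tau$
steps to $O(\Gamma^2\delta^2\Lambda^5\Sigma^2)=o(R^2)$. Since $\norm{\bm
f_{n_1}}\le(1+o(1))R$, this gives $\norm{\bm e_{n+1}}\le2R$ and the bound on
the sum in \eqref{eq:stable}. The induction is complete.

We have $N/4\le N(R/2)/2$. So it remains to find a time $n\geq n_1+p$ with
$\norm{\bm e_n}\le R/2$.

\smallskip\noindent\textit{Step 2: an entrywise bound.} Let $n\geq n_1+q$. By
\eqref{eq:stable} and the Cauchy--Schwarz inequality, $\norm{\bm e_n-\bm
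e_{n-q+1}}\le\sqrt{8\eta q}\,R+2\Delta$. Now \eqref{eq:U1}, \eqref{eq:U3} and
\eqref{eq:dyn} give
\[
\sqrt{\Kb}\,\norm{\bm w_n}_\infty=O\Bigl(\delta\Sigma+\nu\sqrt{\Kb}\,
\bigl(R+\sqrt\Gamma\delta\Lambda\Sigma\bigr)\Bigr)=o(R),
\]
where the last step uses \eqref{eq:param} and \eqref{eq:scale}. Put
$b=R/(10\sqrt{\Kb})$. Then $\norm{\bm w_n}_\infty\le W$ for a number $W=o(b)$.

\smallskip\noindent\textit{Step 3: overtaking.} Call $l$ \textit{heavy} if
$|a_{*,l}|\geq b$. To ease notation, multiply each heavy coordinate by the
sign of $a_{*,l}$, so that $a_{*,l}>0$. For heavy $l$, null $j$ and $n\geq
n_1+q$,
\begin{equation}\label{eq:race}
x_{n,l}\geq(1-\eta\kappa_n)a_{n,l}+\tfrac12\eta\kappa_0b,\qquad
|x_{n,j}-(1-\eta\kappa_n)a_{n,j}|\le\eta W<\tfrac12\eta\kappa_0b .
\end{equation}
The negative part of $a_{n,l}$ is at most $2R$. By the first inequality, each
step multiplies it by at most $\rho$ and then lowers it by $\eta\kappa_0b/2$,
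until it vanishes. Hence $a_{n,l}\geq0$ for all $n\geq n_2\coloneqq n_1+2p$.

Call a null index $j$ a \textit{survivor at time $n\geq n_2$} if
$a_{n_2,j},\ldots,a_{n,j}$ are nonzero and have a common sign $s_j$. The set
$V_n$ of survivors decreases with $n$, and $|V_n|\le\Kb$. We claim that
\begin{equation}\label{eq:dom}
|a_{n,j}|\le a_{n,l}\quad\text{and}\quad|x_{n,j}|<x_{n,l}\qquad\text{for
heavy $l$ and null $j\notin V_n$.}
\end{equation}
The first inequality implies the second, by \eqref{eq:race}. The second
implies the first at time $n+1$, by Definition~\ref{def:regular}. So it
suffices to check the first inequality at the earliest time $n\geq n_2$ with
$j\notin V_n$. It is clear if $a_{n,j}=0$. Otherwise $n>n_2$, and $x_{n-1,j}$
and $a_{n-1,j}$ have opposite signs. Then $|x_{n-1,j}|\le\eta W<x_{n-1,l}$ by
\eqref{eq:race}, and Definition~\ref{def:regular} applies again.

Suppose that $|V_t|<d$ for some $t\in[n_2,n_1+\tau-p]$. For $n\geq t$ and
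heavy $l$, \eqref{eq:dom} shows that the entries of $\bm x_n$ of modulus at
least $x_{n,l}$ are indexed by a subset of $J_*\cup V_t$. This set has at most
$K$ elements, so no heavy entry is shrunk from time $t$ on. By \eqref{eq:dyn},
\[
|e_{t+p,l}|\le2R\rho^p+W/\kappa_0=o(b)\qquad\text{for heavy }l .
\]
For the other $l\in J_*$, we have
$|a_{n+1,l}|\le(1-\eta\kappa_n)|a_{n,l}|+\eta\kappa_n(b+W/\kappa_0)$, whence
$|e_{t+p,l}|\le3b$. Therefore $\norm{\bm e_{t+p}}\le3b\sqrt{K_*}+N/4\le R/2$.

\smallskip\noindent\textit{Step 4: the survivors disappear.} Divide
$[n_2,n_1+\tau]$ into $Q$ periods of length $2p$. By Step 3, it suffices to
exclude the possibility that
\begin{equation}\label{eq:stall}
|V_t|\geq d\quad\text{and}\quad\norm{\bm e_t}>R/2\qquad\text{at the start $t$
of every period.}
\end{equation}
Fix a period $[t,n]$, and put $m=t+p=n-p$ and $\bar{\bm f}=(\bm e_t)_{J_*}$.
Under \eqref{eq:stall}, $\|\bar{\bm f}\|\geq R/3$. The vector $\bar{\bm f}$,
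the set $V_t$ and the signs $s_j$ are determined by the data before time $t$.
The map $\bm F_{m,n}$ uses only data with indices in $[t,n)$. For null $j$,
\[
G_j\coloneqq\bigl(\bm F_{m,n}(\bar{\bm
f})\bigr)_j=\sum_i\omega_i^{m,n}\,\psi_\epsilon(\bm u_i^\top\bar{\bm
f}-v_i)\,u_{i,j}.
\]
Condition on the past, and on $(\bm u_i)_{J_*}$ and $v_i$ for $t\le i<n$. The
$G_j$ are then centered Gaussian variables with the common variance
$\varsigma^2=\sum_i(\omega_i^{m,n})^2\psi_\epsilon(\bm u_i^\top\bar{\bm
f}-v_i)^2$.

We bound $\varsigma$ from below when $\|\bar{\bm f}\|\geq R/3$. The
$\lceil1/\eta\rceil$ largest indices $i\le n-q$ have
$\omega_i^{m,n}\geq\eta\rho^{q+1/\eta}\geq c\eta$. Given the past, the
variables $\bm u_i^\top\bar{\bm f}-v_i$ are independent and Gaussian, with a
standard deviation $s\geq\max\{\Sigma/4,\epsilon/2\}$. Each has modulus at
least $3s$ with a fixed positive probability, and then $|\psi_\epsilon|\geq
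s$. By Chebyshev's inequality, $\varsigma\geq c_*\sqrt\eta\,\Sigma$ with
conditional probability at least $1/2$, for an absolute constant $c_*>0$.

When $\varsigma>0$, each event $\{s_jG_j\geq\varsigma\}$ has probability
greater than $0.15$. Hence, with probability at least $0.05$, these events
occur for at least a tenth of the indices in $V_t$. Call the period
\textit{lucky} if $\|\bar{\bm f}\|<R/3$, or if
\begin{equation}\label{eq:lucky}
s_jG_j\geq c_*\sqrt\eta\,\Sigma\quad\text{for at least $|V_t|/10$ indices
}j\in V_t .
\end{equation}
We have shown, without conditioning on $\mathcal E$, that each period is lucky
with probability at least $1/40$ given the past. By Azuma's inequality, at
least $Q/80$ periods are lucky, except with probability $e^{-cQ}\le L^{-10}$.

Let $H=\sum_{k=t}^{n-1}\norm{\bm f_{k+1}-\bm f_k}$, and call the period
\textit{calm} if $H\le c_1R/\sqrt{\Gamma\Lambda}$. Put
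\[
\bm E=\sum_{k=m}^{n-1}\eta\rho^{n-1-k}\bm w_k-\bm F_{m,n}(\bar{\bm f}).
\]
We have $\|\bm f_m-\bar{\bm f}\|\le H+2\Delta$. Moreover,
$\nu=\sqrt{\Gamma\Lambda}\sqrt{d\eta}$ and
$\delta\Delta=C_1\Gamma\delta\Lambda^{3/2}\sqrt{d\eta}\,\Sigma
=o(\sqrt{d\eta}\,\Sigma)$. In a calm period, Lemma~\ref{lem:path} therefore
gives
\[
\snorm{\bm E}\le C\nu H+C\delta\bigl(\Delta+\sqrt\eta\,\Sigma\bigr)\le
\bigl(Cc_1+o(1)\bigr)\sqrt{d\eta}\,\Sigma .
\]
Fix $c_1$ so small that this leaves at most $d/20$ indices $j\in V_t$ with
$|E_j|\geq\frac12c_*\sqrt\eta\,\Sigma$.

If $j$ is still a survivor at time $n$, then \eqref{eq:null} gives
\[
0<s_ja_{n,j}\le\rho^p|a_{m,j}|-s_jG_j+|E_j|,
\]
and $\rho^p|a_{m,j}|\le2L^{-10}R=o(\sqrt\eta\,\Sigma)$. This is impossible for
an index as in \eqref{eq:lucky} with $|E_j|<\frac12c_*\sqrt\eta\,\Sigma$.
Under \eqref{eq:stall}, a period that is both lucky and calm thus has
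$|V_n|\le\frac{19}{20}|V_t|$.

By \eqref{eq:stable}, the sum of $H^2$ over all periods is at most $16p\eta
R^2\le C\Lambda R^2$. So at most $C\Gamma\Lambda^2/c_1^2$ periods are not
calm. Fix $C_2$ so large that $Q/80$ exceeds this number by $20\Lambda+1$.
Then at least $20\Lambda$ periods before the last one are lucky and calm. At
the start of the last period, the number of survivors is at most
$\Kb(19/20)^{20\Lambda}\le\Kb/L<1$. This contradicts \eqref{eq:stall}.
\end{proof}

\subsection{Completion of the proof}

On $\mathcal E$, we have $\norm{\bm e_n}\le LB$ for $n\le q$, which implies
\eqref{eq:rate} for these $n$. Since $N(R_0)\geq cL^{3/2}B$, the estimate $\bm
a_q$ is $R_0$-admissible.

Start stage $0$ at time $q$. Let stage $k$ end, and stage $k+1$ begin, at the
first later time at which the estimate is $(R_k/2)$-admissible, or after
$\tau$ steps if this comes sooner. An $(R_k/2)$-admissible estimate is
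$R_{k+1}$-admissible, because $R_{k+1}\geq R_k/2$. At most $L^3$ stages begin
by time $L^3$. Hence Lemma~\ref{lem:stage} applies to all of them, with
probability at least $1-L^{-2}-L^{-7}\geq1-1/L$.

If $n$ belongs to stage $k$, then $n\le q+(k+1)\tau$, so $k\geq n/\tau-2$.
The bound $\norm{\bm e_n}\le2R_k$ now gives \eqref{eq:rate}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\bm P_k$ be the orthogonal projector onto the span of $\{\bm
u_i:i\in\mathcal J_k\}$. The increment $\bm d_k=\bm x_k-\bm a_k$ lies in this
span. By Lemma~\ref{lem:GT}.\ref{gt:a} and \eqref{eq:fejer},
\begin{align*}
\norm{\bm a_{k+1}}^2-\norm{\bm a_k}^2
&\le\norm{\bm x_k-\bm a_*}^2-\norm{\bm e_k}^2+2\bm a_*^\top\bm d_k\\
&\le-\frac{2-\lambda_k}{\lambda_k}\norm{\bm d_k}^2+2\norm{\bm P_k\bm
a_*}\norm{\bm d_k}\le\frac2{\varepsilon'}\norm{\bm P_k\bm a_*}^2 .
\end{align*}
Since $\bm a_0=\bm0$, it follows that
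\[
\max_{m\le n}\norm{\bm a_m}^2\le\frac2{\varepsilon'}\sum_{k<n}\norm{\bm
P_k\bm a_*}^2 ,
\]
and the right side does not depend on the rule. By rotational invariance,
$\expect\norm{\bm P_k\bm a_*}^2\le\min\{n,q\}\norm{\bm a_*}^2/L$ for $k<n$.
Finally, $\norm{\bm a_m-\bm a_*}\le\norm{\bm a_*}/2$ forces $\norm{\bm
a_m}^2\geq\norm{\bm a_*}^2/4$. Markov's inequality completes the proof. \qed

\end{document}
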